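# A one-step proof of very rapid mixing for $2\Delta$-colourings with $\Delta$ fixed, and for independent sets with maximum degree 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

Molloy proved that, for fixed $\Delta\ge 2$, the Glauber dynamics on the $2\Delta$-colourings of an $n$-vertex graph with maximum degree $\Delta$ mixes in $O(n\log n)$ steps. He proved the same for the Insert/Delete/Drag chain on independent sets when the maximum degree is 4. We give short, self-contained proofs of both theorems. A small discount on each disagreement makes the standard couplings contract in a single step.

This paper gives simpler proofs of the two theorems of Molloy [14]. Each concerns a Markov chain for which the standard coupling only breaks even.

Two coupled copies of a chain are usually compared through the set $D$ of vertices on which they disagree. If every step shrinks the expected size of $D$ by a factor $1-\Omega(1/n)$, then the chain mixes in $O(n\log n)$ steps. For the chains considered here, $|D|$ never grows in expectation, but for some pairs of states it does not shrink either. Molloy's insight was that a few steps can lead from such a pair to a better one. To exploit this, he follows the copies through three or four random times and adapts the coupling to each configuration that arises. He then estimates those times and finishes with path coupling.

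We keep the insight but analyse only one step, of one coupling. Each disagreement gets a *rank* $r$. Rank 0 means that it already gives a saving in the usual calculation, and a positive rank can always be lowered by a single move. We count a disagreement as $1-\theta^{r+1}$ instead of 1, where $\theta$ is a small constant. The discounted count contracts at every step. No path coupling, stopping times or improper colourings are needed.

The first application is to the *Glauber dynamics* on the proper colourings of a graph. A step picks a vertex $v$ and a colour $c$ uniformly at random, and gives $c$ to $v$ unless a neighbour of $v$ has that colour. Jerrum [11] and Salas and Sokal [15] showed that more than $2\Delta$ colours suffice for $O(n\log n)$ mixing when the maximum degree $\Delta$ is fixed. The main theorem of [14] is the boundary case.

**Theorem 1** *Let $\Delta\ge2$, and let $G$ have $n$ vertices and maximum degree at most $\Delta$. The Glauber dynamics on the $2\Delta$-colourings of $G$ has mixing time*
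$$\tau(\epsilon)\le\lceil 1024\,\Delta^4\,n\log(2n/\epsilon)\rceil .$$
*In particular, for fixed $\Delta$ it mixes in $O(n\log n)$ steps.*

The proof in [14] has a factor of order $\Delta^6\log\Delta$ where we have $\Delta^4$. It is remarked there that the dependence on $\Delta$ can be removed, which we do not attempt. Longer arguments allow fewer colours. Dyer, Greenhill and Molloy [10], extending [8], reached a small constant fraction below $2\Delta$. Spectral independence gives $O(n\log n)$ mixing above $11\Delta/6$ for fixed $\Delta$ [2, 6]. For the heat-bath version of the chain, Boban et al. [3] recently reached $(1+\delta)\Delta$ for large $\Delta$, and Mizgerd [13] proved polynomial mixing with $\Delta+2$ colours. We use none of these results.

The second application is to the *Insert/Delete/Drag* chain (IDD) of Dyer and Greenhill [9] on independent sets. From the set $I$, a step picks a uniformly random vertex $v$. If $v\in I$, it is deleted with probability $\frac12$. If $v\notin I$ has no neighbour in $I$, it is inserted with probability $\frac12$. If $v$ has exactly one neighbour in $I$, it replaces that neighbour with probability $\frac18$. Otherwise nothing happens.

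**Theorem 2** *There is an absolute constant $C$ such that IDD has mixing time $\tau(\epsilon)\le\lceil Cn\log(2n/\epsilon)\rceil$ on every graph with $n$ vertices and maximum degree at most 4.*

Our value of $C$ is much larger than the one in [14].

Several ingredients come from earlier work. Discounting favourable disagreements is an established device; see Vigoda [16] and, closest to our use of it, Chen, Delcourt, Moitra, Perarnau and Postle [5]. Bordewich, Dyer and Karpinski [4] showed that a stopping time analysis can be recast as a one-step analysis, although their general metric still requires the expected distance at the stopping time. The saving from a repeated colour in a neighbourhood is well known [7, 8], and giving one colour to two non-adjacent neighbours is the familiar step from the proof of Brooks' theorem [12]. The saving from a triangle, and both favourable configurations for independent sets, are adapted from [14]. What we add is the ranking criterion of Lemma 6 and the explicit rankings that satisfy it.

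We write $N_v$ for the set of neighbours of $v$. For a vertex set $U$, we put $N(U)=\bigcup_{u\in U}N_u\setminus U$ and $\deg_U(v)=|N_v\cap U|$. Logarithms are natural.

# 1 Colourings

We prove Theorem 1 here, starting with some definitions that serve for both chains.

Both transition matrices are symmetric, so the uniform distribution $\pi$ is stationary. For $0<\epsilon<1$, the *mixing time* $\tau(\epsilon)$ is the first time from which the law of the chain stays within total variation distance $\epsilon$ of $\pi$, whatever the initial state. We bound it with the coupling inequality [1].

**Fact 3** *If $(X_t,Y_t)$ is a coupling of two copies of the chain and $Y_0$ has law $\pi$, then the law of $X_t$ is within total variation distance $\mathbf{Pr}(X_t\ne Y_t)$ of $\pi$.*

Each of our couplings consists of $q$ *moves* at each vertex, where a move is a map from pairs of states to pairs of states. A step applies one of the $qn$ moves, chosen uniformly. For a function $f$ of the pair $(X,Y)$, let
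$$\partial f=\sum_{\text{moves}}\big(f(\text{pair after the move})-f(X,Y)\big).$$
The expected change in $f$ in one step is then $\partial f/(qn)$. We always write $D$ for the set of vertices on which $X$ and $Y$ differ.

For colourings we use Jerrum's coupling [11], with $q=2\Delta$. Let $A_v$ and $B_v$ be the sets of colours appearing on $N_v$ in $X$ and in $Y$. Take a permutation $\sigma_v$ of the colours that fixes those outside $A_v\cup B_v$ and sends $\min(|A_v|,|B_v|)$ colours of $A_v$ into $B_v$. The move $(v,c)$ proposes $c$ for $v$ in $X$, and $\sigma_v(c)$ for $v$ in $Y$. Each copy receives a uniform proposal, as required. Put
$$m_v=|A_v\cup B_v|-\min(|A_v|,|B_v|)=\max(|A_v\setminus B_v|,\,|B_v\setminus A_v|).$$
A neighbour outside $D$ contributes the same colour to $A_v$ and $B_v$, so $m_v\le\deg_D(v)$.

The following is the usual calculation, with its savings retained. Every term in both sums is non-negative.

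**Claim 4** *For any two proper $2\Delta$-colourings $X,Y$,*
$$\partial|D|\le-\sum_{w\in D}\big(\Delta-|A_w|\big)-\sum_{v}\big(\deg_D(v)-m_v\big).\tag{1}$$

**Proof** Of the moves at $v$, there are $2\Delta-|A_v\cup B_v|$ that give $v$ the same colour in both copies. Another $\min(|A_v|,|B_v|)$ are rejected in both, which leaves $m_v$. So if $v\notin D$, at most $m_v$ moves put $v$ into $D$. If $v\in D$, at least $2\Delta-|A_v\cup B_v|\ge2\Delta-|A_v|-m_v$ moves take it out. Hence
$$\partial|D|\le\sum_v m_v-\sum_{w\in D}\big(2\Delta-|A_w|\big).$$
Adding $\Delta|D|-\sum_v\deg_D(v)\ge0$ to the right side gives (1). $\square$

Let $M$ and $R$ be positive integers. An *$(M,R)$-ranking* for a coupling assigns, for every pair $(X,Y)$, a rank $r(w)\in\{0,\dots,R\}$ to each $w\in D$, so that:

- **(a)** $\partial|D|\le-|S|$, where $S$ is the set of vertices of $D$ with rank 0;
- **(b)** for each $w\in D\setminus S$, some move keeps $w$ in $D$ and lowers its rank;
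- **(c)** for each $w\in D$, at most $M$ moves remove $w$ from $D$ or raise its rank.

Theorem 1 comes from the next two lemmas.

**Lemma 5** *For $\Delta\ge2$, the coupling above has a $(7\Delta,2)$-ranking.*

**Lemma 6** *If a coupling with $q$ moves at each vertex has an $(M,R)$-ranking, then*
$$\tau(\epsilon)\le\lceil q(M+2)^{R+1}\,n\log(2n/\epsilon)\rceil.$$

**Proof of Theorem 1** Combine the lemmas, noting that $2\Delta(7\Delta+2)^3\le1024\Delta^4$. $\square$

**Proof of Lemma 6** Let $\theta=1/(M+2)$. Put $\psi_w=\theta^{r(w)+1}$ for $w\in D$, and $\psi_w=0$ for $w\notin D$. We first show that
$$\partial\psi_w\ge\psi_w-\mathbf 1_{w\in S}.\tag{2}$$
For $w\notin D$ this holds because $\psi_w=0$ cannot decrease. For $w\in D$, property (c) says that at most $M$ moves decrease $\psi_w$, and each does so by at most $\psi_w$. If $w\in S$, this gives $\partial\psi_w\ge-M\theta\ge\theta-1=\psi_w-1$. If $w\in D\setminus S$, then by (b) some move multiplies $\psi_w$ by at least $M+2$, so $\partial\psi_w\ge(M+1)\psi_w-M\psi_w=\psi_w$. This proves (2).

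The discounted count $\Phi=|D|-\sum_w\psi_w$ lies between $|D|/2$ and $|D|$. By (a) and (2),
$$\partial\Phi\le-|S|-\sum_w\psi_w+|S|\le-\theta^{R+1}|D|\le-\theta^{R+1}\Phi.$$
So each step multiplies the expectation of $\Phi$ by at most $1-\theta^{R+1}/(qn)$. From any initial pair,
$$\mathbf{Pr}(X_t\ne Y_t)\le2\,\mathbf{Exp}\,\Phi(X_t,Y_t)\le2n\exp\!\big(-\theta^{R+1}t/(qn)\big),$$
and Fact 3 completes the proof. $\square$

**Proof of Lemma 5** We divide the vertices $w$ into three cases, which depend only on $G$. In each case we define $r(w)$ for $w\in D$ and check (b) and (c). We also show that if $r(w)=0$, then $w$ accounts for its own unit in one of the sums in (1). This gives (a).

*Case 1: $w$ has degree less than $\Delta$.* Put $r(w)=0$. Then $\Delta-|A_w|\ge1$, there is nothing to check for (b), and only the $2\Delta$ moves at $w$ matter for (c).

*Case 2: $w$ has degree $\Delta$ and has two non-adjacent neighbours.* Fix two such neighbours $a,b$, once and for all, and put
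$$r(w)=\begin{cases}0&\text{if }X(a)=X(b),\\ 1&\text{if }X(a)\ne X(b)\text{ and }X(a)\notin A_b,\\ 2&\text{otherwise.}\end{cases}$$
At rank 0 a colour is repeated on $N_w$, so again $\Delta-|A_w|\ge1$.

At rank 1, the move $(b,X(a))$ lowers the rank to 0. At rank 2, note that $N_a\cup N_b$ has at most $2\Delta-1$ vertices, since $w$ lies in both sets. So there is a colour $c\notin A_a\cup A_b$. The move $(a,c)$ sets $X(a)=c$ and does not change $A_b$, so the rank becomes at most 1. Both moves keep $w$ in $D$, which gives (b).

For (c), there are $6\Delta$ moves at $w$, $a$ or $b$. Any other move keeps $w$ in $D$, and can raise its rank only by giving the colour $X(a)$ to a neighbour of $b$ in $X$. There are at most $\Delta$ such moves.

*Case 3: $K=\{w\}\cup N_w$ is a clique on $\Delta+1$ vertices.* Then $K$ is a component of $G$. Put $r(w)=0$ if $Y(w)\in A_w$, and $r(w)=1$ otherwise.

For each $v\in K$ we have $|A_v|=|B_v|=\Delta$. So $m_v=|B_v\setminus A_v|$ counts the neighbours $u$ of $v$ with $Y(u)\notin A_v$, all of which lie in $D$. Therefore
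$$\deg_D(v)-m_v=\big|\{u\in N_v\cap D:\ Y(u)\in A_v\}\big|.$$
At rank 0 we have $Y(w)=X(a)$ for some $a\in N_w$. Then $w$ belongs to the set on the right for every $v\in K\setminus\{w,a\}$, and such a $v$ exists because $\Delta\ge2$. Thus $w$ accounts for its own unit in the second sum in (1). Only the $4\Delta$ moves at $w$ or $a$ can remove $w$ from $D$ or raise its rank.

At rank 1, the colour $Y(w)$ appears nowhere on $K$ in $X$, because $X(w)\neq Y(w)$. So for any $a\in N_w$, the move $(a,Y(w))$ keeps $w$ in $D$ and lowers its rank to 0. Only the $2\Delta$ moves at $w$ matter for (c). $\square$

# 2 Independent Sets

We now prove Theorem 2 by a second application of Lemma 6. Here $D$ is the symmetric difference of the independent sets $X$ and $Y$. There are $q=8$ moves at each vertex $v$, and the chosen move is applied to both sets:

- four *deletions*, which remove $v$ if it is present;
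- three *insertions*, which add $v$ if it has no neighbour in the set;
- one *drag*, which acts if $v$ has at most one neighbour in the set, by adding $v$ and removing that neighbour if there is one.

Each set then follows IDD. Let $\delta(v)$ be the sum of the changes in $|D|$ over the eight moves at $v$, and put
$$s(v)=2\deg_D(v)-8\cdot\mathbf 1_{v\in D}-\delta(v).$$
Summing over $v$ gives the counterpart of (1):
$$\partial|D|=-\sum_{w\in D}\big(8-2|N_w|\big)-\sum_v s(v).\tag{3}$$

**Claim 7** *Every vertex $v$ has $s(v)\ge0$. Moreover:*

*(i) if $v\in D$ and $\deg_D(v)\ge3$, then $s(v)\ge2$;*

*(ii) if $v$ has a neighbour in $X\setminus Y$ and a neighbour in $Y\setminus X$, then $v\notin D$ and $s(v)\ge\deg_D(v)$.*

**Proof** Write $d=\deg_D(v)$. Suppose first that $v\in D$, say $v\in X\setminus Y$. Then $v$ has no neighbour in $X$ and $d$ neighbours in $Y$. Each deletion removes $v$ from $D$. If $d=0$, so do the other four moves. If $d=1$, the drag removes both $v$ and its neighbour from $D$. No other move at $v$ has any effect. Hence $\delta(v)$ equals $-8$, $-6$ or $-4$ according as $d=0$, $d=1$ or $d\ge2$. This gives $s(v)\ge0$ and (i).

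Now let $v\notin D$. If $d=0$, the two sets agree on $v$ and $N_v$, so $\delta(v)=0=s(v)$. If $d\ge1$, then $v$ is in neither set, so deletions do nothing. Up to symmetry there are two possibilities.

- *$v$ has neighbours in both $X$ and $Y$.* Only the drag can act. If it acts in one set, it changes two vertices. If it acts in both, then $v$ stays outside $D$ and at most two other vertices change. So $\delta(v)\le2$ and $s(v)\ge2d-2\ge0$. The hypothesis of (ii) puts us in this case with $d\ge2$, and then $2d-2\ge d$.
- *$v$ has $d$ neighbours in $X$ and none in $Y$.* Each insertion increases $|D|$ by 1. The drag decreases it by 1 if $d=1$, and increases it by 1 if $d\ge2$. So $\delta(v)$ is 2 or 4 respectively, and $s(v)\ge0$. $\square$

**Lemma 8** *If $G$ has maximum degree at most 4, this coupling has a $(156,12)$-ranking.*

Theorem 2 follows from Lemmas 6 and 8, with $C=8\cdot158^{13}$.

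**Proof** A vertex $w\in D$ of degree at most 3 always has rank 0. For each vertex $w$ of degree 4, fix three of its neighbours, once and for all, and define an independent set $T_w$ as follows.

*Case 1: two of the three, say $a$ and $b$, are adjacent.* Put $T_w=\{a\}$ and $b_w=b$.

*Case 2: no two of the three are adjacent.* Let $T_w$ consist of all three.

In either case, $T_w\cup N(T_w)$ contains $w$ and at most 12 other vertices. For $w\in D$, let $Z$ be whichever of $X,Y$ does not contain $w$, and put
$$r(w)=|T_w\setminus Z|+|N(T_w)\cap Z|\le12.$$

For (b), suppose that $r(w)>0$. If $N(T_w)\cap Z$ is non-empty, delete one of its vertices. Otherwise insert a vertex of $T_w\setminus Z$; this succeeds in $Z$. Either move leaves $w$ untouched and lowers its rank by 1.

For (c), a given vertex can be added or removed only by the eight moves at it and the drags at its neighbours, so by at most 12 moves. This settles the vertices of degree at most 3. For degree 4, a move that removes $w$ from $D$ or changes its rank must affect $T_w\cup N(T_w)$. At most $13\cdot12=156$ moves do so.

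For (a), all terms in the sums in (3) are non-negative, and we find a separate unit in them for each $w$ of rank 0. If $w$ has degree at most 3, we use its term in the first sum. Otherwise $T_w\subseteq Z$. The vertices of $T_w$ are adjacent to $w$, so they are not in the other set, and hence $T_w\subseteq D$. In Case 2, Claim 7(i) gives $s(w)\ge2$. In Case 1, the vertex $b=b_w$ is adjacent to $w$ and $a$, one of which lies in $X\setminus Y$ and the other in $Y\setminus X$. By Claim 7(ii), $b\notin D$, so $s(b)$ has not been used in Case 2. The same claim gives $s(b)\ge\deg_D(b)$, which supplies a unit for every $w\in D$ with $b_w=b$. $\square$

# References

[1] D. Aldous, *Random walks on finite groups and rapidly mixing Markov chains.* Séminaire de Probabilités XVII, Lecture Notes in Mathematics **986** (1983), 243–297.

[2] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič and E. Vigoda, *On mixing of Markov chains: coupling, spectral independence, and entropy factorization.* Electronic J. Probability **27** (2022).

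[3] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang and X. Zhang, *Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold.* arXiv:2612.26738.

[4] M. Bordewich, M. Dyer and M. Karpinski, *Metric construction, stopping times and path coupling.* arXiv:math/0511202.

[5] S. Chen, M. Delcourt, A. Moitra, G. Perarnau and L. Postle, *Improved bounds for randomly sampling colorings via linear programming.* SODA 2019; arXiv:1810.12980.

[6] Z. Chen, K. Liu and E. Vigoda, *Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion.* STOC 2021.

[7] M. Dyer and A. Frieze, *Randomly coloring graphs with lower bounds on girth and maximum degree.* Random Structures and Algorithms **23** (2003), 167–179.

[8] M. Dyer, L. Goldberg, C. Greenhill, M. Jerrum and M. Mitzenmacher, *An extension of path coupling and its application to the Glauber dynamics for graph colorings.* SIAM J. Computing **30** (2001), 1962–1975.

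[9] M. Dyer and C. Greenhill, *On Markov chains for independent sets.* J. Algorithms **35** (2000), 17–49.

[10] M. Dyer, C. Greenhill and M. Molloy, *Very rapid mixing of the Glauber dynamics for proper colorings on bounded-degree graphs.* Random Structures and Algorithms **20** (2002), 98–114.

[11] M. Jerrum, *A very simple algorithm for estimating the number of k-colorings of a low-degree graph.* Random Structures and Algorithms **7** (1995), 157–165.

[12] L. Lovász, *Three short proofs in graph theory.* J. Combinatorial Theory B **19** (1975), 269–271.

[13] C. Mizgerd, *The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings.* arXiv:2612.51126.

[14] M. Molloy, *Very rapidly mixing Markov chains for $2\Delta$-colourings and for independent sets in a graph with maximum degree 4.* Random Structures and Algorithms **18** (2001), 101–115.

[15] J. Salas and A. Sokal, *Absence of phase transition for antiferromagnetic Potts models via the Dobrushin uniqueness theorem.* J. Statistical Physics **86** (1997), 551–579.

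[16] E. Vigoda, *A note on the Glauber dynamics for sampling independent sets.* Electronic J. Combinatorics **8** (2001), R8.
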